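# The Bit Complexity of Linear Speedup in Stochastic Optimization over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a smooth, strongly convex function on $\mathbb R^d$ with condition number $\kappa$, and each agent draws $T$ noisy gradients. We ask how many bits they must exchange to reach the optimal error $O(1/nT)$. Accelerated minibatch SGD is essentially optimal in rounds and uses $\tilde O(d\sqrt\kappa)$ bits per agent. We show that it is polynomially suboptimal in bits. When $n$ and $d$ are large compared with $\kappa$, each agent needs to upload only $\tilde O(d)$ bits during the entire run, which is about the cost of sending one vector. If every bit on every link is charged, the optimal total is $\tilde\Theta(nd\kappa^{1/3})$ on every connected network of diameter at most $n/\kappa$. The lower bound holds for all randomized algorithms. The algorithm turns compression error into the thermal noise of a Hamiltonian system, and conservation of volume prevents that error from accumulating.

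## 1 Introduction

With $T$ stochastic gradients of variance $\sigma^2$, Stochastic Gradient Descent (SGD) minimizes a $\mu$-strongly convex function to error $O(\sigma^2/\mu T)$. If $n$ agents sample in parallel, the best possible error is of order $\sigma^2/(\mu nT)$. Attaining it is called *linear speedup*, and a central question of distributed learning is how much communication this requires.

Most answers count rounds. For Local SGD, Spiridonoff et al. (2020) showed that a number of rounds proportional to $n$ suffices when a leader aggregates the iterates. Qin, Etesami and Uribe (2020) extended this to undirected networks, at a price governed by the spectral gap. Accelerated minibatch SGD (Cotter et al., 2011; Ghadimi and Lan, 2013) needs only $\tilde O(\sqrt\kappa)$ rounds, and the lower bounds of Woodworth et al. (2021) leave little room to improve that count.

Each of these rounds carries a full vector from every agent, so the best of these methods costs $\tilde O(d\sqrt\kappa)$ bits per agent. Mean estimation gives a lower bound of only $\Omega(d)$. This paper closes the gap for large networks in high dimension. Per agent, the answer is $\tilde\Theta(d)$ on a broadcast channel and $\tilde\Theta(d\kappa^{1/3})$ over point-to-point links.

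### 1.1 Related Work

Accelerated stochastic methods for networks were recently given by Kluger et al. (2026) and Sun and Yuan (2026); they transmit full vectors. Unbiased compression (Alistarh et al., 2017) shortens messages but inflates the variance. Error feedback (Stich and Karimireddy, 2019) preserves the leading statistical term. To our knowledge, no earlier method attains linear speedup in the general noisy-gradient model with polynomially fewer than $d\sqrt\kappa$ bits per agent in high dimension. With *exact* gradients, independent compressors are known to reduce uploads (Li et al., 2020; He et al., 2023).

Braverman et al. (2016) proved the $\Omega(nd)$ bound for mean estimation. Alistarh and Korhonen (2020) proved unconditional bit lower bounds for agents with different functions and left the dependence on $\kappa$ open. Closest to our lower bound is the work of Tyurin (2025), who identified the downlink as a bottleneck for nonconvex problems under random sparsification. Our bound concerns strongly convex problems and arbitrary encodings.

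We use several known ideas:

- Exact channel simulation (Li and El Gamal, 2018), which Hegazy et al. (2024) connected to smoothing and Langevin dynamics.
- Dyadic noise from private counting and learning (Dwork et al., 2010; Kairouz et al., 2021), and momenta at several time scales (Lucas et al., 2019).
- Restarted Hamiltonian dynamics (Fu and Wibisono, 2025), the classical virial identity, and the change of variables behind the second law of thermodynamics (Jarzynski, 1997).
- The hard function of Nemirovski (1994), a wall in the spirit of Bubeck et al. (2019), and rarely informative oracles (Arjevani et al., 2019; Woodworth et al., 2021).

### 1.2 Contributions and Organization

The table gives the bits per agent for linear speedup, up to logarithms, when $n\gtrsim\kappa\ln\kappa$ and $d\gtrsim\kappa^{5/3}\ln(nT)$.

| | Sent | Received |
|---|---|---|
| Accelerated minibatch SGD | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
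| Theorem 1, $B=1$ | $d$ | $d\sqrt\kappa$ |
| Theorem 1, $B=\kappa^{1/3}$ | $d\kappa^{1/3}$ | $d\kappa^{1/3}$ |
| Lower bound | $d$ (known) | $d\kappa^{1/3}$ (Theorem 3) |

The bound on bits sent extends to agents with different objectives (Corollary 1). The bound on total bits extends to general networks, with no dependence on the spectral gap (Theorem 2).

Section 2 gives the model and the algorithm. Section 3 states the results and derives them from the main lemmas. Section 4 concludes, and Section 5 contains the remaining proofs.

**Notation:** Norms are Euclidean, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes a constant that may change from line to line and may depend on the constant $c$ of Assumption 2. The symbols $\tilde O,\tilde\Theta$ hide polylogarithmic factors in the problem parameters.

## 2 Problem Formulation

The agents are the nodes of a connected undirected graph on $[n]$. They minimize $F:\mathbb R^d\to\mathbb R$, whose minimum is $F^*=F(x^*)$, starting from a common point $x^0$ with $F(x^0)-F^*\le\Delta_0$.

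**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.

**Assumption 2.** A query at $x$ returns $g(x,\zeta)$, where $g$ is measurable and the seed $\zeta$ is fresh and independent. Moreover,
$$\mathbb E\,g(x,\zeta)=\nabla F(x),\qquad \mathbb E\|g(x,\zeta)-\nabla F(x)\|^2\le c\|\nabla F(x)\|^2+\sigma^2 .$$

In each of $T$ time steps, every agent may make one query. Between steps, the agents exchange any finite sequence of nonempty bit strings along edges. A receiver observes the strings in order, together with their senders and the time step. The agents know the parameters above and share random bits. An algorithm has *linear speedup with factor $A$* if its output has gap at most $A\sigma^2/(\mu nT)$ with probability at least $0.9$.

We first work on a star whose center, agent 1, is the *leader*. Our messages imitate additive Gaussian noise. For a positive definite $k\times k$ matrix $\Gamma$ and vectors $z_1,\dots,z_k$, write $\|z\|_\Gamma^2=\sum_{s,t}(\Gamma^{-1})_{st}\langle z_s,z_t\rangle$.

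**Lemma 1 (Gaussian link).** *Suppose a sender learns $z_1,\dots,z_k\in\mathbb R^d$ one at a time, where $z_t$ may depend on the past. There is a protocol that delivers $z_t+w_t$ as soon as $z_t$ is known and uses $O(k+\mathbb E\|z\|_\Gamma^2)$ bits in expectation. Its inputs and outputs have the same law as if $w\sim\mathcal N(0,\Gamma\otimes I_d)$ had been drawn in advance, independently of everything else.*

We call this a *link with covariance $\Gamma$*. When the noise dominates the signal, it costs far less than one bit per coordinate.

The algorithm runs in epochs. An epoch starts from a point $x^{\rm in}$ with $\mathbb EF(x^{\rm in})-F^*\le\Delta$. Fix a small constant $\delta$ and a parameter $B\in[1,\kappa^{1/3}]$. Let $N=2^J$ lie in $[\kappa/\delta^3,2\kappa/\delta^3)$, and set
$$h=\frac1{\delta N\sqrt\mu},\qquad b=1+\Big\lfloor\frac{\sigma^2}{\delta^3\mu nN\Delta}\Big\rfloor,\qquad \tau^2=\frac{\delta\Delta}{BdJ},\qquad \rho^2=\frac{\delta\Delta}{Ld}.$$
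These choices give
$$h^2NL\le\delta,\qquad h^2N\sigma^2/(nb)\le\delta\Delta.\tag{1}$$
Let $D$ be a power of two in $[2\sqrt{\kappa/B},4\sqrt{\kappa/B})$. Split $[N]$ into $D$ consecutive *blocks* of length $\ell=N/D$.

Let $\mathcal T$ be the set of dyadic subintervals of $[N]$. Define $a_t\in\mathbb R^{\mathcal T}$ by $a_t([N])=1$, by $a_t(I)=J^{-1/2}$ for the $J$ other intervals containing $t$, and by $a_t(I)=0$ otherwise. Put $K_{st}=\langle a_s,a_t\rangle$, so that $K_{tt}=2$.

**Algorithm 1 (one epoch).** Each agent opens a link to the leader with covariance $n\tau^2K$. The leader simulates its own links and draws $x_0\sim\mathcal N(x^{\rm in},\tau^2I_d/L)$. For $t=1,\dots,N$:

1. Agent $i$ feeds $z_{i,t}=-h\sum_{s<t}K_{ts}g_{i,s}$ into its link. The leader averages the $n$ outputs to get $u_t$ and sets $x_t=x_{t-1}+hu_t$.
2. If $t=t_0$ begins a block, the leader sends every agent roundings $\hat x,\hat u$ with $\|\hat x-x_{t_0}\|^2\le\rho^2d$ and $\|\hat u-u_{t_0}\|^2\le\Delta/B$. It also opens a new link to each agent for this block, with covariance $\Gamma_{st}=\rho^2(1-1/\ell)^{|s-t|}$.
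3. The leader feeds the prediction error $r_t=x_t-\hat x-(t-t_0)h\hat u$ into these links. Agent $i$ adds the prediction back and obtains $y_{i,t}=x_t+w_{i,t}$.
4. Agent $i$ queries $y_{i,t}$ for $b$ time steps and lets $g_{i,t}$ be the average answer.

The leader outputs $\frac1N\sum_{t=1}^Nx_t$.

The full method runs $\lceil\log_{5/4}(\Delta_0/\varepsilon)\rceil$ epochs with $\Delta=\Delta_0,\frac45\Delta_0,\dots$, each starting from the previous output.

## 3 Main Results: Convergence and Communication Complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge C\kappa\ln(2\kappa)$, $0<\varepsilon\le\Delta_0/2$ and $1\le B\le\kappa^{1/3}$. The method reaches expected gap at most $\varepsilon$ in*
$$T=O\Big(\frac{\sigma^2}{\mu n\varepsilon}+\kappa\ln\frac{\Delta_0}{\varepsilon}\Big)$$
*time steps. In expectation, each follower sends $\tilde O(dB+\kappa)$ bits and receives $\tilde O(d\sqrt{\kappa/B}+\kappa)$ bits in total. The hidden factors are powers of $\ln(\kappa\Delta_0/\varepsilon)$.*

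Once the first term of $T$ dominates, Markov's inequality gives linear speedup with a constant factor.

To analyze an epoch, let $f(x)=\mathbb EF(x+\rho Z)$ with $Z$ standard Gaussian. This function is $\mu$-strongly convex and $L$-smooth, and $F\le f\le F+\delta\Delta/2$. Let $x_f$ be its minimizer, and write
$$f_t=\mathbb Ef(x_t)-f(x_f),\qquad \bar g_t=\frac1n\sum_ig_{i,t}.$$

The averaged upload noise has covariance $\tau^2K$. We may therefore represent it as $\sum_Ia_t(I)p_0(I)$, where the $p_0(I)\sim\mathcal N(0,\tau^2I_d)$ are independent. Step 1 then reads
$$u_t=\sum_Ia_t(I)p_{t-1}(I),\qquad x_t=x_{t-1}+hu_t,\qquad p_t(I)=p_{t-1}(I)-ha_t(I)\bar g_t.\tag{2}$$
This is a Hamiltonian system with one momentum for each dyadic interval. All upload error now sits in its initial condition. Define the energy
$$H_t=f(x_t)-f(x_f)+\tfrac12\big(\|p_t\|^2-\|p_0\|^2\big).$$

The initial momenta contain energy of order $N\tau^2d$, which can far exceed $\Delta$. The key lemma says that only $O(\tau^2d\ln(2\kappa))$ of it can be extracted.

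**Lemma 2.** *For every $t\le N$ and every orthogonal projection $\Pi$ of $\mathbb R^{\mathcal T}$ of rank $k$,*
$$(1-\delta)\Big(f_t+\tfrac12\mathbb E\|\Pi p_t\|^2\Big)\le\mathbb EH_t+\frac{\tau^2d}2\ln\frac{\kappa}{\delta^{k+1}}.$$

It yields both the convergence rate and the bit counts.

**Lemma 3.** *Under the hypotheses of Theorem 1, if $\delta$ is small enough, the output of an epoch has expected gap at most $\frac45\Delta$. Throughout the epoch,*
$$f_t\le2\Delta,\qquad\mathbb EH_t\le2\Delta,\qquad\mathbb E\|u_t\|^2\le8\Delta,\qquad\mathbb E\|\nabla F(y_{i,t})\|^2\le CL\Delta.$$

**Lemma 4.** *In one epoch, the expected numbers of bits that a follower sends and receives are, respectively,*
$$O\big(dBJ^3(1+\kappa/n)+\kappa\big)\qquad\text{and}\qquad O\big(d\sqrt{\kappa/B}\,(J^3+\ln(\Delta_0/\Delta))+\kappa\big).$$

*Proof of Theorem 1.* By Lemma 3 and induction, every epoch starts with expected gap at most its value of $\Delta$, and the final expected gap is at most $\varepsilon$. An epoch takes $Nb\le N+\sigma^2/(\delta^3\mu n\Delta)$ time steps. The values $1/\Delta$ sum to at most $5/\varepsilon$, which gives the bound on $T$. Summing Lemma 4 over the epochs gives the bit counts. ∎

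### 3.1 Broadcast Channels

On a *blackboard*, every message is seen by all agents and is charged once.

**Corollary 1.** *For every $n$, the accuracy and time of Theorem 1 are attained with the following expected costs.*

*(a) On a blackboard, $\tilde O(nd+(n+d)\kappa)$ bits are written in total.*

*(b) The same holds if $F=\frac1n\sum_iF_i$, each $F_i$ is convex and $L$-smooth, and agent $i$ has an unbiased oracle of variance at most $\sigma^2$ for $\nabla F_i$ only. The hidden logarithms then also involve $\max_i\|\nabla F_i(x^*)\|$.*

*(c) Under Assumption 2, if the leader may broadcast vectors for free, each follower sends $\tilde O(d+\kappa)$ bits.*

*Proof.* Take $B=1$. In each case all agents know $x_t$, so we drop steps 2 and 3 and set $\rho=0$. The proof of Lemma 3 uses the lower bound on $n$ only to control a bias that now vanishes. Lemma 4 gives (a).

In the proof of Lemma 4, the term $\kappa/n$ arises as $G^2/(\mu n\Delta)$, where $G^2$ bounds the mean square of the conditional means of the $g_{i,s}$. We may subtract from $g_{i,s}$ any vector known to the receiver, who adds its contribution back. For (c), subtract the leader's $g_{1,s}$. This makes $G=0$ and at most doubles the variance.

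For (b), agent $i$ begins each epoch by averaging $Nb$ gradients at $x^{\rm in}$. It announces a rounding $q_i$ of this average with squared error at most $L\Delta$, which costs $\tilde O(d)$ bits, and subtracts $q_i$. Convexity and smoothness give $\frac1n\sum_i\|\nabla F_i(x)-\nabla F_i(x^*)\|^2\le2L(F(x)-F^*)$. Hence, on average over the agents,
$$G^2\le C\big(L\Delta+\sigma^2/(Nb)\big)\le C(L+\mu n)\Delta.\qquad∎$$

Braverman et al. (2016) prove that if $n$ machines each hold $T$ samples of $\mathcal N(\theta,s^2I_d)$, then estimating $\theta$ with mean squared error $O(s^2d/nT)$ takes $\Omega(nd)$ bits on a blackboard. This is the case $F(x)=\frac\mu2\|x-\theta\|^2$. So (a) and (b) are optimal up to logarithms when $\kappa\le\min\{n,d\}$.

### 3.2 Arbitrary Networks

We now charge every bit on every edge.

**Theorem 2.** *Under the hypotheses of Theorem 1, on any connected graph of diameter $\mathsf D$, gap $O(\varepsilon)$ is attained with probability at least $0.9$, within the same time bound, using*
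$$\tilde O\big((n+\kappa\mathsf D)(d\kappa^{1/3}+\kappa)\big)$$
*bits in total.*

**Theorem 3.** *Let $A\ge1$, $\sigma>0$, $\kappa\ge C$, $n\ge CA^2\kappa$ and $d\ge C\kappa^{5/3}\ln(nT)$. On any graph, consider an algorithm that has linear speedup with factor $A$ on all instances with $c=0$ and initial gap at most $10A\sigma^2/(\mu nT)$. On some such instance, the expected total number of bits received by the agents is at least*
$$\frac{nd\,\kappa^{1/3}}{CA\ln(nT)}.$$

Take $A$ to be a large constant and $T\ge C\kappa\ln(\Delta_0/\varepsilon)$. When the hypotheses of both theorems hold and $\mathsf D\le n/\kappa$, the bit complexity of linear speedup is therefore
$$\tilde\Theta\big(nd\,\kappa^{1/3}\big).$$
This covers all sufficiently large stars, expanders, hypercubes and two-dimensional square grids.

## 4 Conclusion

For large networks in high dimension, linear speedup costs $\tilde\Theta(d)$ bits per agent on a broadcast channel and $\tilde\Theta(d\kappa^{1/3})$ bits per agent over point-to-point links. Both are polynomially smaller than the cost of one vector in each of $\sqrt\kappa$ rounds.

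The saving has a price: even on a star, our method uses $\tilde O(\kappa)$ rounds of short messages. We do not know whether the optimal numbers of bits and rounds can be attained together. The exact complexity also remains open for small $n$ or $d$, and for graphs such as paths whose diameter exceeds $n/\kappa$.

## 5 Auxiliary Results and Proofs

### 5.1 Proof of Lemma 1

We use the Poisson functional representation of Li and El Gamal (2018, proof of Theorem 1). Two parties share i.i.d. samples $Z_1,Z_2,\dots$ from a law $Q$. For any $P\ll Q$, the sender can choose an index $M$ such that $Z_M\sim P$ and $\mathbb E\log_2M\le D_{\rm KL}(P\|Q)+2$, with the divergence in bits. A prefix code transmits $M$ in at most $2\log_2M+1$ bits. With $Q=\mathcal N(0,I_d)$, a sample of $\mathcal N(\nu,I_d)$ thus costs $O(1+\|\nu\|^2)$ expected bits.

Write $\Gamma=RR^\top$ with $R$ lower triangular. The vector $\nu_t=(R^{-1}z)_t$ is known at step $t$. Transmit a sample of $\mathcal N(\nu_t,I_d)$ using fresh shared randomness, and let the receiver apply $R$. Given the entire past, the added noise at each step is standard Gaussian, which gives the claimed law. Finally, $\sum_t\|\nu_t\|^2=\|z\|_\Gamma^2$. ∎

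### 5.2 Proof of Lemma 2

Condition on $x^{\rm in}$, all oracle seeds and all $w_{i,s}$. Then $\bar g_s$ is a measurable function of $x_s$ alone. Each update in (2) translates $x$ by a function of $p$, or $p$ by a function of $x$. By Fubini's theorem, $(x_0,p_0)\mapsto(x_t,p_t)$ is a bijection that preserves Lebesgue measure.

Let $q_0$ be the Gaussian density of $(x_0,p_0)$. For any probability density $q$, it follows that $\mathbb E[q(x_t,p_t)/q_0(x_0,p_0)]=1$. Jensen's inequality gives
$$\mathbb E\ln q(x_t,p_t)\le\mathbb E\ln q_0(x_0,p_0).$$

Choose $q$ Gaussian with independent parts. Let $x$ have mean $x_f$ and variance $\tau^2/(\delta\mu)$ per coordinate. Let $p$ be centered, with variance $\tau^2/\delta$ on the range of $\Pi$ and $\tau^2$ on its complement. All second moments are finite by Assumptions 1 and 2. Removing the conditioning and multiplying by $2\tau^2$ gives
$$\mathbb E\|p_t\|^2-\mathbb E\|p_0\|^2\ge(1-\delta)\mathbb E\|\Pi p_t\|^2-\delta\mu\,\mathbb E\|x_t-x_f\|^2-\tau^2d\ln\frac\kappa{\delta^{k+1}}.$$
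The lemma follows from $\mu\mathbb E\|x_t-x_f\|^2\le2f_t$. ∎

### 5.3 Proof of Lemma 3

In this proof $C$ does not depend on $\delta$. Write $\bar g_t=\nabla f(x_t)+\beta_t(x_t)+\xi_t$, where
$$\beta_t(x)=\frac1n\sum_i\nabla F(x+w_{i,t})-\nabla f(x).$$
The oracle noise $\xi_t$ has mean zero given $x_0$, $p_0$, all $w_{i,s}$ and the earlier seeds.

**Step 1: the bias.** The point $x_t$ may depend on the $w_{i,t}$, so we need an estimate that allows for this. Put $s_0=L\rho/\sqrt n$. For fixed $x$, the vector $\beta_t(x)$ is a centered, $s_0$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb Ee^{\langle a,\beta_t(x)\rangle}\le e^{s_0^2\|a\|^2/2}$. Averaging over $a\sim\mathcal N(0,I_d/2s_0^2)$ yields
$$\mathbb E\exp\big(\|\beta_t(x)\|^2/4s_0^2\big)\le2^{d/2}.$$

Round $x_t$ to the nearest point $\tilde x=x_f+\rho z/\sqrt n$ with $z\in\mathbb Z^d$. The weights $\pi(z)=\prod_j[4(1+z_j^2)]^{-1}$ sum to at most one. Summing the last display over the grid gives
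$$\mathbb E\big[\pi(z)\exp(\|\beta_t(\tilde x)\|^2/4s_0^2)\big]\le2^{d/2}.$$
Also $\|\beta_t(x_t)-\beta_t(\tilde x)\|\le s_0\sqrt d$. By Jensen's inequality,
$$\mathbb E\|\beta_t(x_t)\|^2\le Cs_0^2d\,\ln\Big(2+\frac{n\,\mathbb E\|x_t-x_f\|^2}{\rho^2d}\Big).$$
If $\mathbb E\|x_t-x_f\|^2\le C\Delta/\mu$, the right side is at most $C\mu\Delta(\kappa/n)\ln(n\kappa/\delta)$. Choosing the constant in the hypothesis on $n$ large in terms of $\delta$, we then have
$$\mathbb E\|\beta_t(x_t)\|^2\le\delta^4\mu\Delta.\tag{3}$$

**Step 2: the energy.** Put $V_t=p_t([N])$. Put $U_t=u_{t+1}-V_t$ for $t<N$, and $U_N=0$. For $t<N$, these are the components of $p_t$ along two orthonormal vectors of $\mathbb R^{\mathcal T}$. Let
$$e_t=f_t+\tfrac12\mathbb E\big(\|V_t\|^2+\|U_t\|^2\big).$$
Lemma 2 with $k\le2$ gives $(1-\delta)e_t\le\mathbb EH_t+\delta\Delta$. Moreover, $\mathbb EH_0=f_0\le(1+\delta)\Delta$.

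Suppose that $e_s\le2\Delta$ for all $s<t$. Since $Lh^2\le1$, for $1\le s\le t$ we have
$$\mathbb E\|u_s\|^2\le8\Delta,\qquad\mathbb E\|x_s-x_f\|^2\le C\Delta/\mu,\qquad\mathbb E\|\nabla f(x_s)\|^2\le CL\Delta.$$
Thus (3) applies at these steps. Smoothness gives $\mathbb E\|\nabla F(y_{i,s})\|^2\le CL\Delta$, and so $\mathbb E\|\bar g_s\|^2\le CL\Delta+\sigma^2/(nb)$.

By convexity, $f(x_s)-f(x_{s-1})\le h\langle\nabla f(x_s),u_s\rangle$. By (2),
$$\tfrac12\big(\|p_s\|^2-\|p_{s-1}\|^2\big)=-h\langle\bar g_s,u_s\rangle+h^2\|\bar g_s\|^2.$$
Adding these and using (1) and (3),
$$\mathbb EH_t\le\mathbb EH_0+CNh\delta^2\sqrt\mu\,\Delta+Nh^2\Big(CL\Delta+\frac{\sigma^2}{nb}\Big)\le(1+C\delta)\Delta.$$
Hence $e_t\le(1+C\delta)\Delta\le2\Delta$. This closes the induction and proves the four bounds.

**Step 3: the contraction.** Let $Q_t=\mathbb E\langle x_t-x_f,V_t\rangle$, so that $|Q_t|\le e_t/\sqrt\mu$. From (2),
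$$\frac{Q_t-Q_{t-1}}h=\mathbb E\langle V_{t-1}+U_{t-1},V_{t-1}\rangle-\mathbb E\langle x_t-x_f,\bar g_t\rangle\le3(e_{t-1}-f_{t-1})-f_t+C\delta^2\Delta.$$
Average over $t$, and use $Nh\sqrt\mu=1/\delta$ and $f_N/N\le2\delta\Delta$. This gives $\frac4N\sum_{t=1}^Nf_t\le(3+C\delta)\Delta$. By convexity and $F\le f\le F+\delta\Delta/2$, the output has expected gap at most $(\frac34+C\delta)\Delta\le\frac45\Delta$. ∎

### 5.4 Proof of Lemma 4

From now on $\delta$ is fixed and absorbed into $C$.

**Bits sent.** The Haar basis of $\mathbb R^N$ diagonalizes $K$. The constant vector has eigenvalue at least $N$. The Haar vector supported on $I$ has eigenvalue $(|I|-1)/J\ge|I|/2J$.

Let $k^s$ be the sequence $k^s_t=K_{ts}\mathbf 1\{t>s\}$. It takes values in $[0,2]$ and is nonincreasing for $t>s$, so its total variation is at most $4$. Its squared Haar coefficient on $I$ is at most $|I|\,\mathrm{osc}_I^2/4$, where $\mathrm{osc}_I$ is its oscillation on $I$. On each level, $\sum_I\mathrm{osc}_I^2\le8$. Hence
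$$\|k^s\|_K^2\le4J^2+4\le8J^2.$$

Now $z_i=-h\sum_sk^s\otimes g_{i,s}$. Split each $g_{i,s}$ into its conditional mean and a martingale difference. The conditional means have mean square at most $G^2=CL\Delta$. Use the triangle inequality for the means and orthogonality for the differences:
$$\mathbb E\|z_i\|^2_{n\tau^2K}\le\frac{CJ^2h^2}{n\tau^2}\Big(N^2G^2+N\Big(\frac{\sigma^2}b+L\Delta\Big)\Big)\le CdBJ^3\Big(1+\frac{G^2}{\mu n\Delta}\Big).$$
Lemma 1 gives the first claim.

**Bits received.** We first show that the velocity changes little within a block. Consider a dyadic level with $k\ge D$ intervals, and note that $D\ge B$. Apply Lemma 2 at time $N$ to the projection onto this level. It gives
$$\frac1k\sum_I\mathbb E\|p_N(I)\|^2\le C\Big(\frac\Delta k+\tau^2d\Big)\le\frac{C\Delta}B.$$
Let $S_I=h\sum_{s\in I}\bar g_s=\sqrt J\,(p_0(I)-p_N(I))$. Then $\mathbb E\|S_I\|^2$ averages at most $CJ\Delta/B$ over the level.

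Let $t_0$ begin the block of $t$. For $s<t_0$ we have $K_{ts}=K_{t_0s}$. Therefore $u_t-u_{t_0}$ equals $-h\sum_{t_0\le s<t}K_{ts}\bar g_s$ plus a Gaussian vector of mean square at most $2\tau^2d$.

The interval $[t_0,t)$ is a union of left siblings of dyadic intervals containing $t$, with at most one on each level. On each sibling, $K_{ts}$ is constant and at most $2$. A given interval $I$ is used in this way by at most $|I|$ values of $t$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_t\mathbb E\|u_t-\hat u\|^2\le\frac{CJ^3\Delta}B,\tag{4}$$
where $\hat u$ is the rounding sent for the block of $t$.

With $\alpha=1-1/\ell$, the cost of one block is governed by
$$\|r\|_\Gamma^2=\frac{\|r_{t_0}\|^2}{\rho^2}+\sum_{t>t_0}\frac{\|r_t-\alpha r_{t-1}\|^2}{(1-\alpha^2)\rho^2}\le\frac C{\rho^2}\Big(\|r_{t_0}\|^2+\ell h^2\sum_t\|u_t-\hat u\|^2\Big).$$
Here we used $1-\alpha^2\ge1/\ell$ and $r_t-r_{t-1}=h(u_t-\hat u)$. Summing over the blocks with (4) gives
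$$C\Big(dD+\frac{J^3d\kappa}{DB}\Big)=O\big(J^3d\sqrt{\kappa/B}\big).$$

Finally, rounding a vector $v$ to a grid with error $\eta$ costs $O(d\ln(2+\|v\|/\eta))$ bits. Apply this to $x_{t_0}-x^0$ and $u_{t_0}$. By Lemma 3 and Jensen's inequality, step 2 costs $O(d(J+\ln(\Delta_0/\Delta)))$ expected bits per block. Lemma 1 completes the proof. ∎

### 5.5 Proof of Theorem 2

Let $M=\lceil C\kappa\ln(2\kappa)\rceil\le n$. A walk around a spanning tree has length less than $2n$. Cut it into $M$ segments, each containing the first visits to $\lfloor n/M\rfloor$ agents, and leave the remaining agents idle.

The agents of a segment form a group. They query common points and act as one agent whose variance is smaller by the factor $\lfloor n/M\rfloor$. Apply Theorem 1 to the $M$ groups with $B=\kappa^{1/3}$. A group's traffic runs along its segment and along a shortest path to the leader. These routes have total length at most $2n+M\mathsf D$.

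Messages from the leader are relayed unchanged. For uploads, the proof of Lemma 1 requires a sample of $\mathcal N(\nu,I_d)$, where $\nu$ is now a sum of vectors held by the members. We approximate this sample using $\tilde O(1+\|\nu\|^2)$ bits per edge.

Let $\eta$ be inverse polynomial in the parameters. The calculation in Section 5.4 and Markov's inequality show that, with probability $0.99$, all the members' vectors are polynomially bounded throughout the exact run. For a shared standard Gaussian $Z$, the group can then compute $\langle\nu,Z\rangle$ to any inverse polynomial accuracy by passing rounded partial sums. This takes $\tilde O(1)$ bits per edge.

Except with probability $\eta$, $O(\ln(1/\eta))$ such products determine $1+\|\nu\|^2$ within a factor of two. The group therefore finds an integer $k=\tilde O(1+\|\nu\|^2)$ with $k\ge C(1+\|\nu\|^2)\ln(k/\eta)$. Put $\nu'=\nu/\sqrt k$.

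The group draws shared Gaussians $Z$ and accepts each with probability $\min\{1,e^{\langle\nu',Z\rangle-1}\}$. It reports each decision to the leader. A trial succeeds with probability at least $1/2e$. The accepted density is proportional to that of $\mathcal N(\nu',I_d)$ on the set $\{\langle\nu',Z\rangle\le1\}$, and the ratio is smaller outside it. That set has $\mathcal N(\nu',I_d)$-probability at least $1-\eta/k$. So the sum of $k$ accepted vectors, divided by $\sqrt k$, is within total variation $O(\eta)$ of $\mathcal N(\nu,I_d)$.

For small enough $\eta$, this run can be coupled to agree with the exact run with probability $0.98$. By Markov's inequality, the gap and the total cost are within constant factors of their expected bounds with probability $0.95$. We stop the algorithm if it exceeds this budget. ∎

### 5.6 Proof of Theorem 3

The instance hides $m\asymp\kappa^{1/3}$ directions that must be found in order. An agent can help to find the next direction only if it has learned $\Omega(d)$ bits about the previous one.

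**The function.** Let $m\ge8$ be the largest even integer with $128m^2(m+1)+1\le\kappa$. Set
$$\gamma=\frac1{2m^{3/2}},\quad\theta=\frac1{2m^2},\quad\Lambda=2(m+1),\quad\lambda=\frac{8\Lambda}\gamma,\quad\mu=\frac1{4\sqrt m},\quad\sigma^2=\frac{nT}{80Am}.$$
Rescaling $x$ and $F$ produces any other values of $\mu$ and $\sigma$. We take $x^0=0$. The target gap is $A\sigma^2/(\mu nT)=m\gamma/10$.

Let $v_1,\dots,v_m$ be a uniformly random orthonormal frame. For $0\le j\le m$, define the wall
$$W_j(x)=\max\{\langle e,x\rangle:\ \|e\|\le1,\ |\langle e,v_i\rangle|\le\theta\text{ for all }i\le j\}.$$
Let $\psi_j(x)$ be the maximum of:

- the *pieces* $\langle v_i,x\rangle-i\gamma+(m+1-i)W_j(x)$, for $1\le i\le j$;
- the *blank* $-(j+1)\gamma+(m-j)W_j(x)$;
- the *cap* $\Lambda(\|x\|-2)$.

The function $\psi_j$ is convex and $\Lambda$-Lipschitz, and it depends only on $v_1,\dots,v_j$. Let $y_j=y_j(x)$ minimize $\psi_j(y)+\frac\lambda2\|y-x\|^2$, and put $G_j(x)=\lambda(x-y_j)\in\partial\psi_j(y_j)$. Then $\|x-y_j\|\le\gamma/8$. Define
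$$F(x)=\frac\mu2\|x\|^2+\min_y\Big\{\psi_m(y)+\frac\lambda2\|y-x\|^2\Big\}.$$
Its gradient is $\mu x+G_m(x)$, and its condition number is at most $1+\lambda/\mu\le\kappa$.

We have $F(0)\le-\gamma$ and $F\ge-(m+1)\gamma$, so the initial gap is at most $m\gamma$. At $x^\circ=-m^{-1/2}\sum_iv_i$ we have $W_m(x^\circ)\le\theta\sqrt m$, and hence $\psi_m(x^\circ)\le-m\gamma$. Therefore
$$F^*\le-\tfrac34m\gamma.\tag{5}$$

The vector $G_j(x)$ is a convex combination of subgradients of the terms active at $y_j$. By convexity, the wall terms can all be taken to use a single maximizer $e_j(x)$ in the definition of $W_j(y_j)$. Fix a measurable choice that depends only on $x,v_1,\dots,v_j$.

Call $x$ *$j$-generic* if $\|x\|>5$, or if
$$|\langle v_l,y_j(x)\rangle|\le1/\lambda\quad\text{and}\quad|\langle v_l,e_j(x)\rangle|\le\theta\tag{6}$$
for all $l>j$. For $j\ge1$, call $x$ *$j$-aligned* if $|\langle v_j,x\rangle|$ exceeds the distance from $x$ to $\mathrm{span}(v_1,\dots,v_j)$. Every point is $0$-aligned.

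**Lemma 5.** *If $x$ is $j$-generic, then $\|G_m(x)-G_j(x)\|\le2$. If in addition $x$ is not $j$-aligned, then $G_m(x)=G_j(x)$.*

*Proof.* If $\|x\|>5$, only the cap is active, and every $G_j(x)$ equals $\Lambda x/\|x\|$. The case $j=m$ is trivial. Otherwise, let $q\in[0,1]$ be the weight of the blank in $G_j$. By (6), $W_m(z)\ge\langle e_j,z\rangle$ for all $z$. Therefore
$$\psi_m(z)\ge\psi_j(y_j)+\langle G_j,z-y_j\rangle+q\langle v_{j+1},z\rangle.$$
Take $z=y_m$ and combine this with $\psi_m(y_j)\ge\psi_m(y_m)+\langle G_m,y_j-y_m\rangle$. For $E=G_m-G_j=\lambda(y_j-y_m)$, we get
$$\|E\|^2/\lambda\le\psi_m(y_j)-\psi_j(y_j)-q\langle v_{j+1},y_m\rangle.\tag{7}$$

Note that $0\le W_m\le W_j$. By (6), at $y_j$ the blank of $\psi_m$ and its pieces with index above $j$ exceed the blank of $\psi_j$ by at most $1/\lambda$. Also $|\langle v_{j+1},y_m\rangle|\le(1+\|E\|)/\lambda$. Thus (7) gives $\|E\|^2\le2+\|E\|$, so $\|E\|\le2$.

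Now suppose $x$ is not $j$-aligned. The wall $W_j$ dominates the distance to $\mathrm{span}(v_1,\dots,v_j)$. So at $y_j$, piece $j$ exceeds the blank by
$$\langle v_j,y_j\rangle+\gamma+W_j(y_j)\ge\tfrac34\gamma>1/\lambda.$$
Hence $q=0$ and $\psi_m(y_j)\le\psi_j(y_j)$, and (7) gives $E=0$. ∎

**The oracle.** Let $k(x)$ be the least $k$ such that $x$ is $k$-generic. Put $\pi_1=2\Lambda^2/\sigma^2$ and $\pi_2=8/\sigma^2$; both are at most one by the hypothesis on $n$. With independent Bernoulli variables $Z_1,Z_2$ of these means, the oracle returns
$$\mu x+\frac{Z_1}{\pi_1}G_{k(x)}(x)+\frac{Z_2}{\pi_2}\big(G_m(x)-G_{k(x)}(x)\big).$$
It is unbiased, and by Lemma 5 its variance is at most $\sigma^2$.

**Step 1: the algorithm must complete $m/2$ stages.** Define an ideal run with the same coins and a stage counter $j$, initially $0$. In stage $j$, make two changes to the oracle:

- Compute $k(x)$ by testing (6) only for $l\le j$, so that $k(x)\le j$.
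- Replace $G_m(x)$ by $G_{j+1}(x)$ if $x$ is $j$-aligned, and by $G_j(x)$ otherwise.

The stage ends after the first time step in which some $j$-aligned query has $Z_2=1$. Stop on reaching stage $m/2$. The event of being in stage $j$ at a given time, and the queries made then, are determined by the coins and $v_1,\dots,v_j$. Treat the final output as one more query.

Let $\mathcal E$ be the event that every query $x$ of every stage $j$ satisfies two conditions. First, $x$ is not $(j+1)$-aligned. Second, if $\|x\|\le5$, then (6) holds for $y_k,e_k$ and $v_l$ whenever $l>\max\{j,k\}$.

Given its predecessors, $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By concentration on the sphere, each condition fails with probability at most $4e^{-d/(Cm^5)}$. A union bound gives $\mathbb P(\mathcal E)\ge0.95$. On $\mathcal E$, Lemma 5 shows that the real and ideal runs agree.

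Suppose $\mathcal E$ holds and the run ends in a stage $j<m/2$, with output $x$. If $\|x\|>5$, then $F(x)>0$. Otherwise,
$$F(x)\ge\langle v_{j+1},y_m(x)\rangle-(j+1)\gamma\ge-\gamma-m\gamma/2.$$
By (5) the gap is at least $m\gamma/8$, which exceeds the target. Thus, with probability at least $0.85$, the runs agree and reach stage $m/2$.

**Step 2: many agents take part in many stages.** A given stage ends within $1/(100\pi_2)$ aligned queries with probability at most $0.01$. So with probability $0.95$, at most $m/10$ stages do so. Fewer than $m/8$ stages last more than $8T/m$ time steps. This leaves at least $m/8$ stages $j\ge1$ in which aligned queries come from at least
$$\frac{m}{800\pi_2T}\ge\frac n{CA}$$
different agents.

Call an agent *blind* if $Z_1=Z_2=0$ in all its queries. With probability $0.95$, at most $20nT(\pi_1+\pi_2)\le CA\kappa$ agents are not blind. Let $s_i$ be the number of indices $j\ge1$ for which agent $i$ makes a $j$-aligned query. Since $n\ge CA^2\kappa$,
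$$\sum_{i\text{ blind}}s_i\ge\frac{nm}{CA}.\tag{8}$$

**Step 3: taking part costs bits.** Fix the algorithm's coins. A blind agent always receives the answer $\mu x$, so its queries are determined by its record of incoming messages. There are at most $(CnT)^r$ records with at most $r$ bits, counting times, senders and message boundaries.

Fix a point $x$ and condition on $v_1,\dots,v_{j-1}$. Then $j$-alignment requires $v_j$ to have absolute correlation above $1/\sqrt2$ with a fixed direction. This has probability at most $2e^{-(d-m)/4}\le e^{-d/8}$. For a fixed record, the probability that its queries are aligned for $s$ different indices is therefore at most $(mT)^se^{-sd/8}$.

Take a union bound over the agents, over $s\ge1$, and over records of at most $sd/(32\ln(CnT))$ bits. With probability $0.95$, every blind agent receives at least $s_id/(32\ln(CnT))$ bits.

All these events hold together with probability at least $0.7$. By (8), the agents then receive at least $nmd/(CA\ln(nT))$ bits. Averaging over the frame gives an instance with the claimed expected cost, because $m\ge\kappa^{1/3}/C$. ∎
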